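\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tail}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Quid Pro Quo with Forecasts: Optimal Long-Run Guarantees\\ without Payments for Stationary Ergodic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodes that share a stream of tasks without payments can be kept honest by forcing their declared costs to fit a distribution. This defense breaks down when costs persist over time, because a selfish node can then anticipate the declarations of the others. We give one deterministic mechanism for $n$ players that needs no model of this persistence. We assume that each player's costs form a bounded stationary ergodic process that the allocation does not affect. Her opponents may collude and may know her law and her entire past.

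Call the process \emph{forgetful} if the present cost is independent of the infinitely remote past. A player with forgetful costs can secure a long-run cost of exactly $1/n$ times the expected minimum of $n$ independent draws of her cost, and she needs no knowledge of her own process to do so. If the players' processes are independent and forgetful, this behavior is a long-run equilibrium. For an arbitrary stationary ergodic process, a player who knows her law and her past secures the same expression with the draws taken conditionally on the remote past. No mechanism can guarantee less to all players with that law, so the full benefit of linking can be guaranteed if and only if the process is forgetful. Finally, the general value cannot be secured for all processes by players who do not know their law.
\end{abstract}

\section{Introduction}

Consider a network whose nodes all benefit from a stream of tasks, each of which must be executed by one of them. The cost of a task is private, every node measures it in its own units, and no money can change hands. The Quid Pro Quo mechanism (QPQ) of Santos, Fern\'andez Anta and L\'opez Fern\'andez~\cite{qpq} asks each node for the quantile of its cost and gives the task to the smallest quantile. Declarations that do not look uniform are replaced. An honest node then pays, per round, $1/n$ times the expected minimum of $n$ independent draws of its cost. We call this quantity the \emph{QPQ value}.

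The attraction of QPQ is that it needs no prior. The designer knows no distribution, and a node can estimate its quantiles from its own history. Nevertheless, the analysis rests on a strong piece of prior knowledge: costs are independent from one round to the next. Processor load and free bandwidth do not behave in this way. They come in bursts, follow cycles, and may have long memory, and usually not even the owner of the node has a model of them.

Persistence changes the problem. A node that sees today's declaration of a neighbor can predict tomorrow's and declare slightly more. The two records are then correlated, but each is impeccable when examined alone. The mechanism has to decide who is following whom, without knowing how an honest record evolves. In this paper we determine what can be guaranteed in this situation.

\subsection{State of the Art}

Linking mechanisms are due to Jackson and Sonnenschein~\cite{js}, who assume independent rounds and known distributions. Independent rounds are now well understood. Blanchard and Jaillet~\cite{bj} give convergence rates for known distributions. Yin, Agrawal and Zeevi~\cite{yaz} treat an unknown distribution common to all players. Cs\'oka~\cite{csokafp} shows that a first-price auction with credits secures the analogue of the QPQ value against collusion, and points out that his recursion uses independence over time.

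For persistent types, Escobar and Toikka~\cite{et} obtain approximate efficiency without transfers when types follow independent finite Markov chains. Their test uses the transition probabilities, which the designer knows. Related results for Markov chains appear in~\cite{rt,hmv}. Fikioris, Banerjee and Tardos~\cite{fbt} analyze a rule that needs no such knowledge. For hidden Markov values it guarantees a fraction of an ideal utility, and this fraction deteriorates as persistence grows.

The closest work is the Guaranteed Utility Mechanism of Cs\'oka, Liu, Rodivilov and Teytelboym~\cite{gum}, which builds on Athey and Segal~\cite{as}, together with its prior-free version~\cite{csokapf}. It updates reports one player at a time and charges each player for the resulting change in anticipated utilities. We borrow this telescoping idea. Externality accounting is also used for queued jobs in~\cite{spec}. In~\cite{csokapf} each player starts by reporting the law of her process, and the error of the transfer-free mechanism depends on a bound on the total anticipated effect of one report. That framework gives rates and allows nonstationary and action-dependent types, which ours does not. It does not cover players who do not know their law, or processes whose memory admits no suitable bound.

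\subsection{Contributions}

We propose \emph{Quid Pro Quo with Forecasts} (QPQF). Its only parameter is the number of players. It needs no payments, horizon, shared randomness or simultaneous messages, and every node can run it from the public record. Throughout, each player's costs are bounded, stationary, ergodic and unaffected by the allocation. Her opponents may collude and may know her law and her whole past. All results concern long-run averages.

\paragraph{No model of the costs}
A single strategy secures the QPQ value for every forgetful process (Theorem~\ref{t:blind}). Neither the mechanism nor the player knows the process. No Markov property and no rate of mixing are assumed. To our knowledge, this is new even for unknown mixing two-state Markov chains.

\paragraph{Equilibrium}
If the players' processes are independent and forgetful, this strategy is an equilibrium in the long run, whatever their laws (Theorem~\ref{t:eq}). The construction also extends the linking theorem of~\cite{js} to forgetful types in any finite private-values problem, with only the one-round distributions known (Corollary~\ref{c:general}).

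\paragraph{The exact price of persistence}
For every stationary ergodic process, a player who knows her law and her past secures an explicit value $v(P)$ (Theorem~\ref{t:informed}). No mechanism can guarantee less to all players with that law, even if it is designed for that law (Theorem~\ref{t:lower}). This value is the QPQ value exactly when the process is forgetful.

\paragraph{A limit to learning}
Under no mechanism can players who do not know their law secure $v(P)$ for all stationary ergodic processes (Theorem~\ref{t:nolearn}). Thus the first result needs a restriction on the process, and the third needs some knowledge of it.

\subsection{Structure}

Section~\ref{s:def} contains the model. Section~\ref{s:basic} shows why QPQ fails and introduces the ingredients of the remedy. Section~\ref{s:mech} presents QPQF and finds the optimal guarantee. Section~\ref{s:blind} deals with players who do not know their own process, and Section~\ref{s:end} concludes.

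\section{Definitions}\label{s:def}

\begin{defn}[Problem]
There are $n\ge2$ players, and one task in each round $t=1,2,\dots$. The costs $(c_i(t))_{t\in\mathbb Z}$ of player $i$ form a stationary ergodic process with values in $[0,1]$ and law $P_i$. She learns $c_i(t)$ at the start of round $t$. A \emph{mechanism} specifies which messages are published, and in which order, and selects from them the player $d_t$ who executes task $t$. The average cost of player $i$ is
\[
A_i(T)=\frac1T\sum_{t=1}^T c_i(t)\,\one\{d_t=i\}.
\]
\end{defn}

As in~\cite{qpq}, publication is reliable and assigned tasks are executed. When we discuss one player we write $c_t$ and $P$ for her costs and their law. She has private coins $V_t,V'_t$, which are independent, uniform on $[0,1]$, and independent of all costs. A strategy determines her messages from her costs and coins so far and the earlier messages.

\begin{defn}[Opponents]\label{d:opp}
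The opponents of player $i$ are \emph{admissible} if there is a random element $\xi$, independent of her costs and coins, with the following property. Let
\[
\F_s=\sigma(\xi,\ c_r,V_r,V'_r: r\le s).
\]
Then, for every $s$, everything the opponents publish up to the moment when she first speaks in round $s$ is $\F_{s-1}$-measurable. If the mechanism is randomized, its coins are part of $\xi$.
\end{defn}

Admissible opponents may act as a single agent who knows $P$ and all her earlier costs and coins, including those before round~1. They only lack advance knowledge of what is new in her present cost. Players whose costs are independent of hers are admissible under any strategies, since $\xi$ can contain all their costs and coins.

\begin{defn}[Guarantees]
A strategy \emph{guarantees} $\gamma$ if $\limsup_T\E A_i(T)\le\gamma$ against all admissible opponents. A sequence $Y_T$ converges to $y$ \emph{robustly} if for every $\varepsilon>0$ there is $T_0$ such that, against all admissible opponents,
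\[
\Pr\bigl(|Y_T-y|\le\varepsilon\text{ for all }T\ge T_0\bigr)\ge1-\varepsilon .
\]
\end{defn}

Our negative results use the first notion. Our positive results use the second, which is stronger. A sequence that depends only on the player's own costs and coins converges robustly as soon as it converges almost surely.

Let $\Tail=\bigcap_L\sigma(c_r:r\le -L)$ be the \emph{remote past}. Let $F$ be the distribution function of $c_0$, and let $G_t$ be the conditional distribution function of $c_t$ given $\Tail$. Their quantile functions are $Q$ and $Q_t$. The sequence $(Q_t)$ is $\Tail$-measurable, stationary and ergodic. Let $\mathcal H$ be the set of nondecreasing functions from $[0,1]$ to $[0,1]$, and put $J(H)=\int_0^1H(u)(1-u)^{n-1}\,du$.

\begin{defn}[Values]
The \emph{QPQ value} and the \emph{conditional value} of $P$ are
\[
q(P)=J(Q)=\frac1n\int_0^1(1-F(y))^n\,dy,\qquad
v(P)=\E J(Q_0)=\frac1n\int_0^1\E(1-G_0(y))^n\,dy .
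\]
The process is \emph{forgetful} if $c_0$ is independent of $\Tail$.
\end{defn}

Every process with trivial remote past is forgetful. This includes irreducible aperiodic finite Markov chains, hidden Markov models driven by them, and strongly mixing processes with arbitrarily slow rates. A process whose distribution follows a daily cycle is not forgetful.

\begin{prop}\label{p:jensen}
We have $v(P)\ge q(P)$, with equality if and only if $P$ is forgetful.
\end{prop}
\begin{proof}
We have $\E G_0(y)=F(y)$, and $w\mapsto(1-w)^n$ is strictly convex on $[0,1]$. Jensen's inequality gives the bound, with equality if and only if $G_0(y)=F(y)$ almost surely for almost every $y$. By right continuity this means that $G_0=F$ almost surely.
\end{proof}

We write $[K]=\{1,\dots,K\}$, $\delta_x$ for the point mass at $x$, and $\|\cdot\|$ for the $\ell^1$ or $L^1$ norm.

\section{Basic Linking Mechanism}\label{s:basic}

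Let us run QPQ with two players. The cost of player~1 is uniform on $[0,1]$. In each round it is redrawn with probability $\eta$, and otherwise it stays the same. She publishes it honestly. Player~2 ignores his costs and publishes $c_1(t-1)+\eta$ modulo~$1$.

His record has exactly the same law as hers, so a test of individual records that accepts her also accepts him. Yet he has the smaller value only after a redraw or when $c_1(t-1)\ge1-\eta$. He executes at most a fraction $2\eta$ of the tasks, and she pays at least $1/2-2\eta$ per round instead of $q(P)=1/6$. We keep the first ingredient of QPQ and redesign the other two.

\paragraph{Cost normalization}
We use the distributional transform~\cite{rus}. If $c$ has distribution function $G$, and $V$ is uniform and independent of $c$, then
\begin{equation}\label{e:pit}
u=G(c-)+V\,\bigl(G(c)-G(c-)\bigr)
\end{equation}
is uniform on $[0,1]$, and the quantile function of $G$ maps $u$ to $c$ almost surely.

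\paragraph{Acceptance test}
Each player also publishes forecasts of her own future declarations. The product of the forecasts for a given round starts as the uniform distribution and ends as the point mass at the declared vector. Every step between the two is a revision by one player, and is entered in her account. Revisions of correct forecasts cannot be predicted, so they cancel. Any lasting correlation must therefore show up in the account of a player whose revisions do not cancel. We call the accumulated imbalance her \emph{debt}.

\paragraph{Punishment}
An honest player may need arbitrarily long to learn her process, so we fix no threshold at which a debt counts as cheating. Instead, we always correct the declarations so that all vectors occur equally often. Debts only decide who is corrected: a player must fit around those who owe less than she does.

\section{The Quid Pro Quo Mechanism with Forecasts}\label{s:mech}

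Let $T_m=m(m+1)/2$. Block $m$ consists of the $m$ rounds $B_m=\{T_{m-1}+1,\dots,T_m\}$. In this block, normalized costs are declared as \emph{levels} in $[K]$, where
\[
K=K_m=\lfloor m^{1/(8n)}\rfloor,\qquad\text{so that }K^{2n}\le m^{1/4}\text{ and }K\le m^{1/16}.
\]
Let $\lambda$ be the uniform distribution on $[K]$.

Before the block, each player $i$ publishes a \emph{calendar} $y_i:B_m\to[K]$. This lets her separate, for instance, day from night. Rounds with the same vector $(y_1(t),\dots,y_n(t))$ form a \emph{class}. There are at most $K^n$ classes, and the quota of class $C$ is $b_C=\lceil|C|/K^n\rceil$.

In round $s$, player $i$ publishes a level $x_i(s)$ and, for each later round $t$ of the block, a probability vector $p_i(s,t)$ on $[K]$. By convention $p_i(T_{m-1},t)=\lambda$ and $p_i(t,t)=\delta_{x_i(t)}$. Her \emph{account} in class $C$ is the following signed measure on $[K]^n$:
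\begin{equation}\label{e:account}
\Phi_i(C)=\sum_{t\in C}\ \sum_{s=T_{m-1}+1}^{t}\ \Bigl(\bigotimes_{j<i}p_j(s,t)\Bigr)\otimes\bigl(p_i(s,t)-p_i(s-1,t)\bigr)\otimes\Bigl(\bigotimes_{j>i}p_j(s-1,t)\Bigr).
\end{equation}
Her \emph{charge} for the block, and her \emph{debt} after $M$ blocks, are
\[
e_i(m)=\min\Bigl\{m,\sum_C\|\Phi_i(C)\|\Bigr\},\qquad D_i(M)=\sum_{m\le M}e_i(m).
\]

The mechanism turns the declared levels $x(t)$ into final levels $z(t)$. Let $i_1,\dots,i_n$ be the players in order of increasing debt at the start of the block. A word $a\in[K]^k$ is \emph{full} in class $C$ once $b_CK^{n-k}$ rounds of $C$ have had $(z_{i_1},\dots,z_{i_k})=a$. Algorithm~\ref{a:qpqf} gives the details.

\begin{algorithm}[h]
\caption{QPQF (block $m$; all ties go to the smallest index)}\label{a:qpqf}
\begin{algorithmic}[1]
\STATE Rank the players as $i_1,\dots,i_n$ by increasing $D_i(m-1)$
\STATE Every player publishes her calendar
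\FOR{each round $s\in B_m$, with class $C$}
\STATE Players $1,\dots,n$, in this order, publish their levels and forecasts
\STATE $a\leftarrow$ the empty word
\FOR{$k=1,\dots,n$}
\IF{$(a,x_{i_k}(s))$ is not full in $C$}
\STATE $z_{i_k}(s)\leftarrow x_{i_k}(s)$
\ELSE
\STATE Among the words $(a,w)$ that are not full in $C$, choose one that this line has chosen least often in $C$, and set $z_{i_k}(s)\leftarrow w$ (a \emph{replacement})
\ENDIF
\STATE $a\leftarrow(a,z_{i_k}(s))$
\ENDFOR
\STATE The player with the smallest $z_i(s)$ executes the task
\ENDFOR
\STATE Add the charges $e_i(m)$ to the debts
\end{algorithmic}
\end{algorithm}

The algorithm never gets stuck. The empty word is not full while rounds of $C$ remain, and a word that is not full has an extension that is not full. A missing or malformed message is read as a fixed default.

\subsection{Formal Analysis of QPQF}

We establish the following properties. The first two hold for every sequence of messages.
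\begin{enumerate}
\item The final levels are jointly uniform in each class, up to rounding.
\item A player whose debt grows sublinearly in the number of rounds is rarely replaced.
\item Accurate forecasts keep the debt sublinear.
\item A player who knows her law and her past secures $v(P)$, and this is optimal.
\end{enumerate}
Since $M=o(T_M)$, it suffices to take limits of bounded averages along $T=T_M$. We write $\bar z_i(t)=z_i(t)/K_m$ for $t\in B_m$.

\subsubsection{Fairness}

\begin{prop}\label{p:fair}
In every class, $\|\sum_{t\in C}(\delta_{z(t)}-\lambda^{\otimes n})\|\le2K^n$. Moreover, if $H_t\in\mathcal H$ depends only on the class of $t$, then for every player $i$,
\[
\Bigl|\sum_{t\in B_m}\bigl(H_t(\bar z_i(t))\one\{d_t=i\}-J(H_t)\bigr)\Bigr|\le2K^{2n}+\frac{nm}K=o(m).
\]
\end{prop}
\begin{proof}
Each vector occurs at most $b_C\le|C|/K^n+1$ times in $C$. So the signed measure in the first claim has positive part at most $K^n$, and its total mass is zero. This proves the first claim.

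Hence we may replace $z(t)$ by a uniform random vector, and take expectations, at a total error of at most $2K^{2n}$. Write this vector as $z_j=\lceil KU_j\rceil$, with independent uniform $U_j$. Unless $z_i$ ties with another coordinate, which has probability at most $(n-1)/K$, player $i$ executes exactly when $U_i$ is smallest. Monotonicity gives
\begin{equation}\label{e:round}
\E\,|H(\lceil KU_i\rceil/K)-H(U_i)|\le1/K\qquad(H\in\mathcal H).
\end{equation}
Finally, $\E[H(U_i)\one\{U_i=\min_jU_j\}]=J(H)$.
\end{proof}

Taking $H_t\equiv1$ shows that every player executes a fraction $1/n$ of the tasks in the limit, however anyone behaves.

\subsubsection{Debts and replacements}

A group's departure from joint uniformity is covered by the accounts of its own members. Outsiders do not enter the bound.

\begin{lem}\label{l:blame}
For every class $C$ and every set $S$ of players,
\[
\Bigl\|\sum_{t\in C}(\delta_{x_S(t)}-\lambda^{\otimes S})\Bigr\|\le\sum_{j\in S}\|\Phi_j(C)\|.
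\]
\end{lem}
\begin{proof}
Sum \eqref{e:account} over $i$. For fixed $s$ and $t$ the terms telescope to $\bigotimes_jp_j(s,t)-\bigotimes_jp_j(s-1,t)$. Summing over $s$ gives $\sum_i\Phi_i(C)=\sum_{t\in C}(\delta_{x(t)}-\lambda^{\otimes n})$. Now take marginals on $S$. For $j\notin S$ the marginal of $\Phi_j(C)$ vanishes, because the $j$th factor of each term has total mass zero. Taking a marginal does not increase the norm of the other accounts.
\end{proof}

A replacement uses up quota and may cause further replacements. We need a bound on this cascade that does not deteriorate as $K$ grows.

\begin{lem}\label{l:cascade}
Let $\bar e_i(m)$ be the sum of the charges $e_j(m)$ of the players ranked no later than $i$ in block $m$. The number of replacements of player $i$ in that block is at most
\[
32\,m\,\bigl(m^{-3/4}+\bar e_i(m)/m\bigr)^{2^{-n}}.
\]
\end{lem}
\begin{proof}
Write $\bar e=\bar e_i(m)$. If $\bar e\ge m$ there is nothing to prove, so we may assume that none of these charges is truncated. Name the players by rank, let $r_k$ be the number of replacements of player $k$, and fix $k\le i$.

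Fix a class $C$ and a word $a\in[K]^{k-1}$. Each of the $K$ extensions $(a,w)$ has capacity $\kappa=b_CK^{n-k}$. Let $N(w)$ count the rounds of $C$ with $z_{<k}=a$ and $x_k=w$, and put $\Delta=\sum_w(N(w)-\kappa)^+$.

At any moment between rounds, let $g(w)$ count the replacements sent to $(a,w)$ so far, and let $\rho(w)$ count the declarations of $w$ refused at $a$ so far. Then $\sum_wg(w)=\sum_w\rho(w)$. If $(a,w)$ is not full, then $\rho(w)=0$. If it is full, it has accepted $\kappa-g(w)$ declarations, so $\rho(w)\le N(w)-\kappa+g(w)$. Therefore
\[
\sum_{w:\ (a,w)\text{ not full}}g(w)\le\Delta .
\]
So, when at least $h$ extensions are not full, the one chosen for a replacement has previously received at most $\Delta/h$.

List the extensions with those that never fill first, followed by the others in reverse order of filling. As long as the $h$th is not full, at least $h$ are not full. It thus receives at most $\min\{\kappa,1+\Delta/h\}\le1+\sqrt{\kappa\Delta/h}$ replacements. Summing over $h$, there are at most $K+2\sqrt{K\kappa\Delta}$ replacements at $(C,a)$.

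We now sum over the at most $K^{2n-1}$ pairs $(C,a)$. The numbers $K\kappa$ add up to $m'=\sum_Cb_CK^n$, and $m\le m'\le2m$. The numbers $\Delta$ add up to at most $\bar e+r_1+\dots+r_{k-1}$. Indeed, $z_{<k}\ne x_{<k}$ in at most $r_1+\dots+r_{k-1}$ rounds. With $x_{<k}$ in place of $z_{<k}$ the sum is at most $\bar e$, by Lemma~\ref{l:blame} and $\kappa\ge|C|/K^k$. The Cauchy--Schwarz inequality gives
\[
r_k\le K^{2n}+2\sqrt{m'(\bar e+r_1+\dots+r_{k-1})}.
\]

Put $\sigma_k=\min\{1,(K^{2n}+\bar e+r_1+\dots+r_k)/m'\}$. Then $\sigma_k\le2\sigma_{k-1}+2\sqrt{\sigma_{k-1}}\le4\sqrt{\sigma_{k-1}}$, and by induction $\sigma_k\le16\,\sigma_0^{2^{-k}}\le16\,\sigma_0^{2^{-n}}$. The lemma follows from $r_i\le m'\sigma_i$ and $\sigma_0\le m^{-3/4}+\bar e/m$.
\end{proof}

Because players are ranked by debt, this bound can be expressed in terms of the debt of player $i$ alone.

\begin{prop}\label{p:debt}
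For every sequence of messages, the number $R_i(M)$ of replacements of player $i$ in the first $M$ blocks satisfies
\[
\frac{R_i(M)}{T_M}\le32\Bigl(\frac{nD_i(M)+nM+M^{5/4}}{T_M}\Bigr)^{2^{-n}}.
\]
\end{prop}
\begin{proof}
Fix $j$, and let $m\le M$ be the last block, if any, in which $j$ is ranked no later than $i$. The charges of $j$ in all such blocks add up to at most
\[
D_j(m-1)+m\le D_i(m-1)+m\le D_i(M)+M.
\]
Hence $\sum_{m\le M}\bar e_i(m)\le n(D_i(M)+M)$. Sum the bounds of Lemma~\ref{l:cascade} and apply Jensen's inequality with weights $m/T_M$.
\end{proof}

\subsubsection{Players' strategies}

We now fix a player $i$ with admissible opponents. We say that she has \emph{horizon} $L$ in a block if $p_i(s,t)=\lambda$ whenever $t-s\ge L$.

\begin{lem}\label{l:honest}
Fix $m$ and $1\le L\le K$. For $t\in B_m$ let $x^*(t)\in[K]$ be $\F_t$-measurable, and let $p^*(s,t)$ be its conditional law given $\F_s$. Let $B'_m$ be the block without its first $L$ rounds. Outside an event of probability at most $2m\exp(-m^{1/3}/2)$, if player $i$ has horizon $L$ in the block, then
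\[
e_i(m)\le3m^{47/48}+2\sum_{t\in B'_m}\sum_{\ell=0}^{L}\|p_i(t-\ell,t)-p^*(t-\ell,t)\|.
\]
\end{lem}
\begin{proof}
With horizon $L$, only the terms with $t-L<s\le t$ contribute to \eqref{e:account}. The rounds $t\notin B'_m$ contribute at most $2L^2$ in norm. In the remaining terms replace $p_i$ by $p^*$. The other factors are probability vectors, so the total change is at most the last term of the claimed bound.

For a vector of calendar labels $y\in[K]^n$ and a point $w\in[K]^n$, the corresponding entry of the modified account is
\[
Z_{y,w}=\sum_{s\in B_m}\ \sum_{t\in B'_m,\ s\le t<s+L}\omega_{s,t}\,\bigl(p^*(s,t)(w_i)-p^*(s-1,t)(w_i)\bigr),
\]
where
\[
\omega_{s,t}=\one\{y(t)=y\}\prod_{j<i}p_j(s,t)(w_j)\prod_{j>i}p_j(s-1,t)(w_j).
\]
The variable $Z_{y,w}$ is defined whether or not she has horizon $L$. The calendars are fixed before the block, and the other factors of $\omega_{s,t}$ are published before she speaks in round $s$. So $\omega_{s,t}\in[0,1]$ is $\F_{s-1}$-measurable, and $Z_{y,w}$ is a sum of $m$ martingale differences bounded by $L$.

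By Azuma's inequality, $\Pr(|Z_{y,w}|>Lm^{2/3})\le2\exp(-m^{1/3}/2)$. Take a union bound over the $K^{2n}\le m$ pairs $(y,w)$, and note that $2L^2+K^{2n}Lm^{2/3}\le3m^{47/48}$.
\end{proof}

An \emph{informed} player knows $P$ and all her past costs, as her opponents may. Fix a sequence $H^1,H^2,\dots$ that is dense in $\mathcal H$ for the $L^1$ norm. In block $m$, the \emph{informed strategy} is as follows.
\begin{itemize}
\item Her label $y_i(t)$ is the first index $j\le K$ that minimizes $\|H^j-Q_t\|$.
\item Her level is $x_i(t)=\lceil Ku'_t\rceil$. Here $u'_t$ is the transform \eqref{e:pit} of $c_t$, with coin $V_t$, under the conditional distribution of $c_t$ given $(c_r)_{r\le t-K}$.
\item Her forecast $p_i(s,t)$ is the conditional law of $x_i(t)$ given her costs and coins up to round $s$.
\end{itemize}

\begin{thm}\label{t:informed}
For every stationary ergodic law $P$, the informed strategy in QPQF gives $A_i(T)\to v(P)$ robustly.
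\end{thm}
\begin{proof}
Since $\xi$ is independent of her costs and coins, her forecasts are the conditional laws given $\F_s$. Given $\F_{t-K}$ the variable $u'_t$ is uniform, so she has horizon $K$. Lemma~\ref{l:honest} with $x^*=x_i$ gives $e_i(m)\le3m^{47/48}$. The bounds on the failure probabilities are summable and do not depend on the opponents. By Proposition~\ref{p:debt}, $R_i(M)/T_M\to0$ robustly.

Let $H_t=H^{y_i(t)}$, and let $Q'_t$ be the quantile function of $c_t$ given $(c_r)_{r\le t-K}$. Put
\[
w_K(t)=\|Q'_t-H_t\|+\|H_t-Q_t\|.
\]
For each fixed $K$ this is a bounded stationary sequence. The $L^1$ distance between two quantile functions equals that between their distribution functions. Hence reverse martingale convergence and the density of the $H^j$ give $w_K(0)\to0$ almost surely as $K\to\infty$. Apply the ergodic theorem to $\sup_{K\ge K_0}w_K(t)$ and let $K_0\to\infty$. We obtain
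\begin{equation}\label{e:w}
\frac1{T_M}\sum_{m\le M}\sum_{t\in B_m}w_{K_m}(t)\to0\quad\text{almost surely.}
\end{equation}

Let $Y_t=|c_t-H_t(x_i(t)/K)|$. Since $c_t=Q'_t(u'_t)$, inequality \eqref{e:round} gives $\E[Y_t\mid\F_{t-K}]\le w_K(t)+1/K$. On each residue class modulo $K$ in $B_m$, the variables $Y_t-\E[Y_t\mid\F_{t-K}]$ are martingale differences bounded by~1. By Azuma's inequality and the Borel--Cantelli lemma, their sum over $B_m$ is at most $Km^{2/3}=o(m)$ for all large $m$. So the average of $Y_t$ tends to zero almost surely.

Now $H_t$ depends only on the class of $t$, and Proposition~\ref{p:fair} gives
\[
\Bigl|A_i(T_M)-\frac1{T_M}\sum_{t\le T_M}J(H_t)\Bigr|\le\frac{R_i(M)}{T_M}+\frac1{T_M}\sum_{t\le T_M}Y_t+o(1).
\]
By \eqref{e:w} and the ergodic theorem, the average of $J(H_t)$ tends to $\E J(Q_0)=v(P)$ almost surely. Neither $H_t$ nor $Y_t$ depends on the opponents, so the convergence is robust.
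\end{proof}

\subsubsection{Bounds}

The matching lower bound uses a standard coupling from ergodic theory, the relatively independent joining. The players share their remote past and nothing else.

\begin{thm}\label{t:lower}
Let $P$ be stationary and ergodic, and consider any mechanism, possibly randomized and dependent on $P$. Suppose that each player $i$, when her law is $P$, has a strategy that guarantees $\gamma_i$. Then $\frac1n\sum_i\gamma_i\ge v(P)$.
\end{thm}
\begin{proof}
Draw the cost sequence $c_1$ from $P$. Then draw $c_2,\dots,c_n$ independently from the regular conditional law $P(\cdot\mid\Tail)$ evaluated at $c_1$. For bounded measurable functions $f_j$,
\[
\E\prod_jf_j(c_j)=\E_P\Bigl[f_1\prod_{j\ge2}\E_P(f_j\mid\Tail)\Bigr]=\E_P\prod_j\E_P(f_j\mid\Tail).
\]
So the joint law is symmetric and each player has law $P$. By symmetry, for every $i$ the other sequences can be generated from the remote past of $c_i$ and independent randomness.

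Let all players use their guaranteeing strategies. The opponents of each are then admissible, so $\limsup_T\sum_i\E A_i(T)\le\sum_i\gamma_i$. On the other hand, task $t$ costs at least $\min_jc_j(t)$, whose expectation is $\int_0^1\E(1-G_t(y))^n\,dy=n\,v(P)$.
\end{proof}

Together with Theorem~\ref{t:informed} and Proposition~\ref{p:jensen}, this gives a characterization.

\begin{cor}
A stationary ergodic law $P$ admits a mechanism in which every player with law $P$ can guarantee the QPQ value if and only if $P$ is forgetful.
\end{cor}

\section{Implementing QPQF in unknown environments}\label{s:blind}

A real node knows neither its law nor its infinite past. Call a strategy \emph{law-free} if it does not depend on $P$ and uses no costs from before round~1. We construct one law-free strategy that works for all forgetful processes. The mechanism stays the same.

Let $u_t$ be the transform \eqref{e:pit} of $c_t$ under $F$, with coin $V_t$. The process $(u_t)$ is stationary and ergodic, its marginal is uniform, and $c_t=Q(u_t)$. The player can compute $\hat u_t$, the same transform under the empirical distribution of $c_1,\dots,c_t$. For stationary ergodic sequences the empirical distribution function converges uniformly almost surely~\cite{tucker}, so $\hat u_t-u_t\to0$ almost surely.

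Fix a resolution $k$, and put $a_t=\lceil k\hat u_t\rceil$ and $a^*_t=\lceil ku_t\rceil$. For any $\eta>0$ and all large $t$, these differ only if $u_t$ is within $\eta$ of a multiple of $1/k$. So almost surely they differ on a set of rounds of density zero. For $\ell\ge1$ let $f^*_\ell(t)$ be the conditional law of $a^*_t$ given $\F_{t-\ell}$. It is a fixed function of $(c_r)_{r\le t-\ell}$.

The next lemma adapts a standard argument in universal prediction~\cite{gl,cbl} to delayed forecasts.

\begin{lem}\label{l:learn}
For all $k$ and $\ell$ there is a rule, independent of $P$, that computes a probability vector $f_\ell(t)$ on $[k]$ from $(c_r,a_r)_{1\le r\le t-\ell}$ and satisfies $\frac1T\sum_{t\le T}\|f_\ell(t)-f^*_\ell(t)\|\to0$ almost surely.
\end{lem}
\begin{proof}
Enumerate as $h^1,h^2,\dots$ the functions from some cube $[0,1]^r$ to the rational probability vectors on $[k]$ that are constant on the cells of a dyadic grid. Let $h^j(t)=h^j(c_{t-\ell-r+1},\dots,c_{t-\ell})$, reading unobserved costs as zero. Write $|\cdot|$ for the Euclidean norm. By the ergodic theorem, the average of $|h^j(t)-f^*_\ell(t)|^2$ tends to a constant $\alpha_j$. By martingale convergence, $\inf_j\alpha_j=0$.

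Let $f_\ell(t)$ be the weighted mean of the $h^j(t)$ with weights
\[
2^{-j}\exp\Bigl(-\tfrac14\sum_{1\le t'<t,\ t'\equiv t\ (\mathrm{mod}\ \ell)}|h^j(t')-\delta_{a_{t'}}|^2\Bigr).
\]
The function $f\mapsto\exp(-|f-\delta_a|^2/4)$ is concave on the simplex, since $|f-\delta_a|^2\le2$ there. So round $t$ multiplies the total weight of its residue class by at most $\exp(-|f_\ell(t)-\delta_{a_t}|^2/4)$. The total weight starts at~1 and is at least the weight of $h^j$. Hence
\[
\sum_{t\le T}|f_\ell(t)-\delta_{a_t}|^2\le\sum_{t\le T}|h^j(t)-\delta_{a_t}|^2+4\ell j\ln2 .
\]
Replacing $a_t$ by $a^*_t$ changes both sides by $o(T)$. For any $\F_{t-\ell}$-measurable probability vector $f$, with $f^*=f^*_\ell(t)$,
\[
|f-\delta_{a^*_t}|^2=|f^*-\delta_{a^*_t}|^2+|f-f^*|^2+2\langle f-f^*,f^*-\delta_{a^*_t}\rangle .
\]
The last terms are bounded martingale differences on each residue class, so their average tends to zero almost surely. Apply this with $f=f_\ell(t)$ and with $f=h^j(t)$. We get $\limsup_T\frac1T\sum_{t\le T}|f_\ell(t)-f^*_\ell(t)|^2\le\alpha_j$ for every $j$, which proves the lemma.
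\end{proof}

\paragraph{Choosing a horizon}
Let $\lambda_k$ be uniform on $[k]$, and let $\varphi_\ell=\E\|f^*_\ell(0)-\lambda_k\|$. By Jensen's inequality $\varphi_\ell$ is nonincreasing. If $P$ is forgetful, reverse martingale convergence gives $\varphi_\ell\to0$. This is the only use of forgetfulness.

The player observes $\beta_\ell(m)=T_m^{-1}\sum_{t\le T_m}\|f_\ell(t)-\lambda_k\|$, which tends to $\varphi_\ell$ by Lemma~\ref{l:learn} and the ergodic theorem. She keeps a counter $L_k$ that starts at~1. After block $m$ she increases it by one if $\beta_\ell(m)>2^{-k}$ for all $\ell\le L_k$. Some $\varphi_\ell$ is smaller than $2^{-k}$, so the counter almost surely stops, say at $L^\infty_k$. Since it no longer increases, and $\varphi$ is monotone,
\begin{equation}\label{e:horizon}
\varphi_{L^\infty_k}\le2^{-k}.
\end{equation}

\paragraph{Plans}
Under \emph{plan $k$} she publishes a constant calendar and the levels
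\[
x_i(t)=\lceil K(a_t-V'_t)/k\rceil .
\]
Thus she declares her quantile to precision $1/k$ and fills in the rest at random. Let $\Gamma$ be the stochastic matrix that takes $a_t$ to $x_i(t)$, and note that $\lambda_k\Gamma=\lambda$. Her forecast $p_i(t-\ell,t)$ is $f_\ell(t)\Gamma$ for $1\le\ell<L_k$, and $\lambda$ for $\ell\ge L_k$.

\paragraph{Choosing a plan}
The player cannot know when she has learned enough to use a finer plan, so she lets her charges decide. Plan $k$ is \emph{solvent} before block $m$ if her charges in the earlier blocks in which she used it add up to at most $2^{2-k}T_{m-1}$. Plan~1 is always solvent. The \emph{learning strategy} uses in block $m$ the largest solvent plan $k\le K_m$. It is law-free.

\begin{thm}\label{t:blind}
For every stationary, ergodic and forgetful law $P$, the learning strategy in QPQF gives $A_i(T)\to q(P)$ robustly. Moreover, for every $H\in\mathcal H$, robustly,
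\begin{equation}\label{e:main}
\frac1T\sum_{t\le T}|H(\bar z_i(t))-H(u_t)|\to0
\qquad\text{and}\qquad
\frac1T\sum_{t\le T}H(u_t)\one\{d_t=i\}\to J(H).
\end{equation}
\end{thm}
\begin{proof}
We first bound the charges of a fixed plan $k$ by a quantity that does not depend on the opponents. Let $L$ be the value of $L_k$ in block $m$. If $L>K$, put $\psi_k(m)=m$. Otherwise put
\[
\psi_k(m)=3m^{47/48}+2\sum_{t\in B_m}\Bigl(2\cdot\one\{a_t\ne a^*_t\}+\sum_{\ell=1}^{L-1}\|f_\ell(t)-f^*_\ell(t)\|+\|f^*_L(t)-\lambda_k\|\Bigr).
\]
Let $x^*(t)=\lceil K(a^*_t-V'_t)/k\rceil$, so that $p^*(t-\ell,t)=f^*_\ell(t)\Gamma$ for $\ell\ge1$. Apply Lemma~\ref{l:honest} to each possible $L\le K$, and recall that $\Gamma$ does not increase norms. Outside an event of probability at most $2m^2\exp(-m^{1/3}/2)$, using plan $k$ in block $m$ gives $e_i(m)\le\psi_k(m)$. By Lemma~\ref{l:learn}, the ergodic theorem and \eqref{e:horizon}, almost surely
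\[
\frac1{T_M}\sum_{m\le M}\psi_k(m)\to2\varphi_{L^\infty_k}\le2^{1-k}.
\]

Now fix $k$ and $\varepsilon>0$. Choose $m_1$ so that the failure probabilities after block $m_1$ add up to at most $\varepsilon/2$. If none of these failures occurs, her charges under plan $k$ up to block $M$ are at most $T_{m_1}+\sum_{m\le M}\psi_k(m)$. Hence there is $m_0$, independent of the opponents and with $K_{m_0}\ge k$, such that with probability at least $1-\varepsilon$ plan $k$ is solvent before every block $m>m_0$.

On this event she uses only plans $k'\ge k$ after block $m_0$. A plan is used only while it is solvent, so the charges under plan $k'$ up to block $M$ are at most $2^{2-k'}T_M+M$. Therefore
\[
D_i(M)\le T_{m_0}+2^{3-k}T_M+K_MM .
\]
On the same event, $|x_i(t)/K-\hat u_t|\le2/k$ after block $m_0$. Since $k$ and $\varepsilon$ are arbitrary, $D_i(M)/T_M\to0$ robustly. Proposition~\ref{p:debt} and $\hat u_t-u_t\to0$ then give $\frac1T\sum_{t\le T}|\bar z_i(t)-u_t|\to0$ robustly.

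Extend $H$ by constants outside $[0,1]$. For $\eta>0$,
\[
|H(\bar z_i(t))-H(u_t)|\le\eta^{-1}|\bar z_i(t)-u_t|+H(u_t+\eta)-H(u_t-\eta).
\]
The average of the last difference does not depend on the opponents, and it tends to a limit of at most $2\eta$. This proves the first limit in \eqref{e:main}. The second follows from Proposition~\ref{p:fair}. Taking $H=Q$ gives $A_i(T)\to q(P)$.
\end{proof}

\subsection{Equilibrium}

Write $u_i(t)$ for the normalized cost $u_t$ of player $i$. Deviating players may use all the laws, their own entire cost sequences, the past costs of everybody, and the published messages.

\begin{thm}\label{t:eq}
Suppose that the players' cost processes are mutually independent, stationary, ergodic and forgetful. Let $H\in\mathcal H$ and $\varepsilon>0$. There is $T_0$ with the following property. If the players outside a set $S$ use the learning strategy, then, whatever the members of $S$ do, with probability at least $1-\varepsilon$,
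\[
\frac1T\sum_{t\le T}\sum_{i\in S}H(u_i(t))\one\{d_t=i\}\ge|S|\,J(H)-\varepsilon\qquad\text{for all }T\ge T_0 .
\]
Consequently, for every $\varepsilon>0$ and all large enough $T$, the learning strategies form an $\varepsilon$-Nash equilibrium of the game with costs $\E A_i(T)$.
\end{thm}
\begin{proof}
First let everybody use the learning strategy. By Proposition~\ref{p:fair}, the empirical distribution of $\bar z(t)$ converges weakly to the uniform distribution on $[0,1]^n$. By \eqref{e:main}, so does that of $(u_1(t),\dots,u_n(t))$, almost surely. This last statement concerns only costs and coins, so it remains true however the players behave.

Now let $S$ deviate, and let $H$ be the indicator of $(\theta,1]$. The rounds in which all normalized costs exceed $\theta$ have density $(1-\theta)^n=nJ(H)$. In each of them the executor has $H=1$. Every player outside $S$ has admissible opponents, so by \eqref{e:main} her average contribution tends to $J(H)$ robustly. This leaves at least $|S|J(H)$ to $S$ in the limit, uniformly over deviations.

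A general $H\in\mathcal H$ is approximated from below in $L^1$ by finite nonnegative combinations of such indicators. This proves the inequality. For the last claim take $S=\{i\}$, let $H$ be her quantile function, and compare with Theorem~\ref{t:blind}.
\end{proof}

With $H(u)=u$, no coalition can bring its normalized work below $1/(n+n^2)$ per member, the value found in~\cite{qpq} for honest players and independent rounds. The theorem does not exclude that members with different cost distributions gain in real cost by trading tasks among themselves. By Theorem~\ref{t:blind}, such trades do not hurt the others.

The learning strategy is always available. So, under the hypotheses of Theorem~\ref{t:eq}, every Nash equilibrium for the costs $\limsup_T\E A_i(T)$ gives player $i$ a cost of at most $q(P_i)$. If the players have the same one-round distribution, these bounds add up to $\E\min_ic_i(0)$. Every equilibrium then minimizes the total cost, even if the players' dynamics differ.

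\subsection{General decisions}

Let player $i$ have a type $\theta_i(t)$ in a finite set $\Theta_i$, which we regard as a subset of $[0,1]$ and treat as her cost. She has utility $U_i(o,\theta_i)$ for the outcomes $o$ in a finite set, extended linearly to lotteries. The designer knows the one-round distributions $\pi_i$, with quantile functions $Q^i$, and nothing about the dynamics. Let $\pi=\prod_i\pi_i$, and let $g$ map type profiles to lotteries. Run QPQF, but in round $t$ choose the lottery $g(\hat\theta(t))$, where $\hat\theta_i(t)=Q^i(\bar z_i(t))$.

\begin{cor}\label{c:general}
If the types of player $i$ are stationary, ergodic and forgetful, and she uses the learning strategy, her average utility converges robustly to $\E_\pi U_i(g(\theta),\theta_i)$.

Suppose that all players have such types, that their processes are independent, and that $g$ is ex ante Pareto efficient under $\pi$. Then no coalition can deviate from the learning strategies so that the lower limit of expected average utility rises for some member and falls for none.
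\end{cor}
\begin{proof}
By Proposition~\ref{p:fair}, the empirical distribution of $\hat\theta(t)$ tends to $\pi$, uniformly over all plays. By \eqref{e:main} with $H=Q^i$, the fraction of rounds with $\hat\theta_i(t)\ne\theta_i(t)$ tends to zero robustly. This proves the first claim.

Under a deviation, take a limit point of the expected empirical distribution of the pair (true type profile, outcome). Its first marginal is $\pi$, so it defines a decision rule $g'$. By the first claim, outsiders have the same utility under $g'$ as under $g$. If the deviation were as described, $g'$ would Pareto dominate $g$.
\end{proof}

\subsection{Limits of learning}

One might hope for a law-free strategy that secures $v(P)$ for every process. This is impossible under any mechanism.

\begin{thm}\label{t:nolearn}
There is no mechanism with law-free strategies $\tau_1,\dots,\tau_n$ such that each $\tau_i$ guarantees $v(P)$ to player $i$ for every stationary ergodic law $P$ on $\{0,1\}^{\mathbb Z}$.
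\end{thm}
\begin{proof}
The stationary laws on $\{0,1\}^{\mathbb Z}$ form a compact metric space under weak convergence. We use three standard facts~\cite{par,walters}.
\begin{enumerate}
\item The ergodic laws of zero entropy form a residual set. Indeed, the laws of periodic orbits are dense, the ergodic laws form a $G_\delta$ set, and entropy is upper semicontinuous.
\item Under a law of zero entropy, the whole sequence is almost surely a function of its past up to any fixed time.
\item Markov chains of finite order with positive transition probabilities are dense, as one sees by mixing a law with a little of the fair coin law and taking Markov approximations. They are ergodic and forgetful.
\end{enumerate}

Suppose that the strategies exist. Given a stationary law $P$, draw $(X_t)$ from $P$. Give player~1 the costs $X_t$, give every other player the costs $X_{t-1}$, and let each player $i$ use $\tau_i$. Put $\mu_T(P)=\E A_1(T)$. The strategies are law-free, so $\mu_T$ is a linear function of the law of $(X_0,\dots,X_T)$. In particular it is continuous in $P$. Write $p=p(P)=\Pr(X_0=1)$, let $\varepsilon=1/(10n)$, and consider the nonempty open set
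\[
\mathcal U=\{P:\ 1/3<p<2/3,\ \Pr(X_0\ne X_1)<\varepsilon\}.
\]

Let $P\in\mathcal U$ be ergodic with zero entropy. By the second fact, $v(P)=p/n$, and the opponents of each player $j\ge2$ are admissible. Task $t$ costs at least $X_t-\one\{X_t\ne X_{t-1}\}$, whoever executes it. Hence
\[
\liminf_T\mu_T(P)\ge p-\varepsilon-(n-1)p/n=p/n-\varepsilon .
\]
The closed sets $\{P:\mu_T(P)\ge p/n-2\varepsilon\text{ for all }T\ge N\}$, for $N=1,2,\dots$, therefore cover a residual subset of $\mathcal U$. By Baire's theorem one of them contains a nonempty open subset of $\mathcal U$. It thus contains a Markov law $P\in\mathcal U$ as in the third fact.

The opponents of player~1 are admissible for this law, since their costs are her earlier costs. Her guarantee gives
\[
\limsup_T\mu_T(P)\le v(P)=q(P)=\frac{p^n}n\le\frac{p^2}n<\frac pn-\frac2{9n}<\frac pn-2\varepsilon,
\]
which is a contradiction.
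\end{proof}

\section{Conclusion and future work}\label{s:end}

For stationary ergodic costs, and against opponents who may know the whole past, the best guarantee that can be offered to all players without payments is $v(P)$. Dependence that eventually fades costs nothing in the long run, however slowly it fades and even if nobody has a model of it. Only the part of the cost that is predictable from the remote past cannot be protected.

Our results are asymptotic, and we have not tried to economize on messages, memory or computation. It would be useful to find the optimal finite-time error for processes with a given but unknown mixing time. A second question is which equilibria QPQF has when costs are not forgetful, since there we prove only a guarantee. Finally, executing a task may itself raise a node's later costs, and the right benchmark in that case remains to be found.

\end{document}
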